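\documentclass[aps,prl,onecolumn,nolongbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem*{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Thermodynamic limit of the Boolean SK model from a single interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the Ising spins of the Sherrington-Kirkpatrick model are replaced by
Boolean ones, the self-overlap fluctuates and the usual superadditivity
argument breaks down. We give a short proof that the quenched statistical
pressure $A_N$ of the model with Gaussian couplings converges, at every
positive temperature and in every external field. The proof interpolates a
fractional moment of a ratio of two partition functions. It uses one Gaussian
integration by parts, and calls on neither a separate concentration inequality
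nor Fekete's Lemma. Albanese and Alessandrelli stated this convergence together
with the identity $\lim_N A_N=\sup_N A_N$. We show that the identity is false in
zero field for $0<\beta\le1$, and we prove two corrected versions of it that
hold for all values of the parameters.
\end{abstract}

\maketitle

The statistical mechanics of spin glasses began with the lattice model of
Edwards and Anderson \cite{EA} and with its mean field version, due to
Sherrington and Kirkpatrick (SK) \cite{SK} and solved by Parisi \cite{MPV}. The
existence of the thermodynamic limit was established much later. Guerra and
Toninelli \cite{GT1} interpolated between a system and two independent parts of
it, found that the extensive quenched pressure is superadditive, and concluded
by Fekete's Lemma. Their computation relies on the overlap of an Ising
configuration with itself being always equal to one.

This property is lost for spins with values $0,1$. That model was studied as a
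lattice gas by Russo \cite{Russo}, and by Scoppola and Troiani \cite{ST}, who
pointed out the obstacle. Albanese and Alessandrelli \cite{AA} named it the
\textit{Boolean SK model}. They state that its pressure converges to its
supremum over the sizes, and defer the proof to a supplement that we have not
seen. Convergence itself follows from a second, more general, paper of Guerra
and Toninelli \cite{GT2}, which contains the simplest complete proof known to
us. There the configurations are sorted according to their self-overlap. One
interpolation compares different sizes within a class, another gives
concentration, and the classes are recombined through the Borel-Cantelli Lemma
along geometric sequences of sizes. Constrained self-overlaps are also used by
Baldwin and Swingle \cite{BS}, and by Panchenko \cite{Pan05}, whose much deeper
analysis gives a Parisi formula for general bounded spins.

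\par\medskip
After defining the model, we state the existence of the limit and describe the
inequality from which it follows. We then use the same inequality to bound the
limit by the replica symmetric (RS) expression. This shows that the supremum
formula of \cite{AA} cannot be proved as stated, because it is false. Complete
proofs are in the Supplementary Material below.

\par\medskip
For $s\in\{0,1\}^N$, the Hamiltonian of \cite{AA} is
\begin{equation}
\mathcal H_N(s)=-\frac1{2\sqrt N}\sum_{i,j=1}^N J_{ij}s_is_j-H|s|,
\qquad |s|=\sum_{i=1}^N s_i ,
\label{eq:H}
\end{equation}
where the $N^2$ couplings $J_{ij}$ are independent standard Gaussian variables
and $H\in\mathbb R$. At inverse temperature $\beta>0$ we split the partition
function according to the number $k$ of active spins,
\begin{equation}
Z_N=\sum_{k=0}^N Z_{N,k},\qquad
Z_{N,k}=\sum_{|s|=k}e^{-\beta\mathcal H_N(s)} ,
\end{equation}
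and we introduce the \textit{quenched statistical pressures}
\begin{equation}
A_N=\frac1N\,\E\log Z_N,\qquad A_{N,k}=\frac1N\,\E\log Z_{N,k}.
\end{equation}

\begin{theorem}
For every $\beta>0$ and $H\in\mathbb R$, the limit $A=\lim_{N\to\infty}A_N$
exists and is finite. Moreover,
\begin{equation}
A=\sup_{N}\,(A_N-\varepsilon_N)=\sup_N\max_{0\le k\le N}A_{N,k},
\qquad
\varepsilon_N=\Big(1+\frac{\beta^2}{4}\Big)\sqrt{\frac{\log(N+1)}{N}} .
\label{eq:sup}
\end{equation}
\end{theorem}

The idea is to treat the small system and the large one differently. For the
small system we use the moment $\E Z_{N,k}^\theta$ with $0<\theta\le1$. Such
moments factorize over independent copies, and the sum over $k$ is handled by
the elementary bound $Z_N^\theta\le\sum_kZ_{N,k}^\theta$. For the large system
we keep the quenched pressure. A single interpolation connects the two: for
$L=nN+r$, with $n\ge1$ and $0\le r<N$, it gives
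\begin{equation}
\frac n\theta\log\E Z_{N,k}^{\theta}\le
LA_L+\frac{\beta^2}{4}\Big(\theta L+\frac r2\Big).
\label{eq:key}
\end{equation}
Letting $L\to\infty$ and summing over $k$ yields
$A_N\le\liminf_LA_L+\varepsilon_N$, and convergence follows.

\par\medskip
To see that $\varepsilon_N$ cannot simply be dropped from \eqref{eq:sup}, we
need an upper bound on $A$. Put $c=\beta^2/8$ and let $x$ be a standard Gaussian
variable. The RS expression of \cite{AA}, regarded as a function of trial values
$M$ for the self-overlap and $q$ for the two replica overlap, is
\begin{equation}
A^{(RS)}(M,q)=\log2+\frac{\beta H}2+c(M-q)-c(M^2-q^2)+\E\log\cosh g,
\qquad g=\frac{\beta H}2+c(M-q)+x\sqrt{cq}.
\label{eq:RS}
\end{equation}

\begin{proposition}
For every $\beta>0$ and $H\in\mathbb R$,
\begin{equation}
A\le\sup_{0\le M\le1}\ \inf_{q\ge0}\ A^{(RS)}(M,q).
\label{eq:RSbound}
\end{equation}
If $H=0$ and $0<\beta\le1$, then $A_1-A\ge5\beta^2/2048$. In particular,
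$A<\sup_NA_N$ for these parameters.
\end{proposition}

The failure of the supremum formula is not merely an effect of the terms $i=j$
in \eqref{eq:H}. If they are deleted, it still fails at $\beta=4$ for all
sufficiently negative $H$, as we check at the end of the Supplementary Material.

\section{Discussions}

The existence statement of \cite{AA} is recovered for all $\beta$ and $H$, and
their supremum formula is replaced by \eqref{eq:sup}. Their results on replica
symmetry breaking and on overlap fluctuations are not examined here.

The simplification lies in the quantity that is interpolated. The proof in
\cite{GT2}, even when specialized to Boolean spins, needs two estimates: a
comparison between sizes, and a concentration bound that allows the classes to
be recombined. For the ratio used here both are terms of one derivative,
Eq.~\eqref{eq:der}. The classes are then recombined by adding moments, and all
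sizes $L$ are treated at once. No tail estimates, almost sure arguments,
subsequences or subadditive lemma are involved.

The ingredients have clear precedents. The comparison with many blocks of equal
self-overlap is taken from \cite{GT2}, where the restriction of the
configuration space is credited to Talagrand. Gaussian comparison for concave
functions of a partition function goes back to Kahane \cite{Kahane}.
Interpolating an exponential moment of a difference between two copies is a
classical route to concentration \cite{Pisier,PanBook}, and our Lemma contains
such an estimate as a special case. Subadditivity of fractional powers is a
standard device for disordered polymers \cite{DGLT}, and \eqref{eq:RSbound} is
an adaptation of Guerra's bound \cite{Guerra}. Closest to our Lemma is the work
of Barra, Guerra and Mingione \cite{BGM} on Ising spins. They compare fractional
moments at different sizes by one interpolation, and relate them to the quenched
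pressure by a second. Our contribution is to merge these two steps, and to use
the fractional moment to dispose of the fluctuating self-overlap.

\section{Supplementary Material}

Besides the Jensen and Cauchy-Schwarz inequalities, we use only Gaussian
integration by parts. If $(V,G_1,\dots,G_m)$ is a centered Gaussian vector, and
$f$ is a smooth function that grows at most exponentially together with its
first derivatives, then
\begin{equation}
\E[Vf(G)]=\sum_j\E[VG_j]\,\E[\partial_jf(G)].
\label{eq:ibp}
\end{equation}

\subsection{The interpolation}

\begin{lemma}
Let $S$ be a finite nonempty set with weights $w_s>0$, and put
$\cZ(y)=\sum_{s\in S}w_se^{y_s}$. Let $X,Y$ be independent centered Gaussian
vectors indexed by $S$, with covariance matrices $C$ and $C+D$ respectively.
Suppose that $C_{ss'}\le v$, $D_{ss'}\ge0$ and $D_{ss}\le d$ for all
$s,s'\in S$. Then, for $0<\theta\le1$,
\begin{equation}
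\frac1\theta\log\E\,\cZ(Y)^\theta\le\E\log\cZ(X)+\theta v+\frac d2 .
\label{eq:lemma}
\end{equation}
\end{lemma}

\begin{proof}
For $0\le t\le\pi/2$ put
\[
U=X\cos t+Y\sin t,\qquad F=\Big(\frac{\cZ(U)}{\cZ(X)}\Big)^{\theta},
\qquad \psi(t)=\E F ,
\]
so that $\psi(0)=1$. Let $p_s=w_se^{U_s}/\cZ(U)$ and $\rho_s=w_se^{X_s}/\cZ(X)$
be the two Gibbs measures. Then $\psi'=\theta\sum_s\E[\dot U_sFp_s]$, where
$\dot U=-X\sin t+Y\cos t$ satisfies
\[
\E[\dot U_sU_{s'}]=D_{ss'}\sin t\cos t,\qquad
\E[\dot U_sX_{s'}]=-C_{ss'}\sin t .
\]
As a function of $(U,X)$, the product $Fp_s$ has derivatives
$Fp_s(\delta_{ss'}-(1-\theta)p_{s'})$ in $U_{s'}$ and $-\theta Fp_s\rho_{s'}$ in
$X_{s'}$. All these functions grow at most exponentially, which justifies both
the differentiation under $\E$ and the use of \eqref{eq:ibp}. We obtain
\begin{equation}
\psi'=\theta\,\E\Big[F\Big\{\sin t\cos t\Big(\sum_sp_sD_{ss}
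-(1-\theta)\sum_{s,s'}p_sp_{s'}D_{ss'}\Big)
+\theta\sin t\sum_{s,s'}p_s\rho_{s'}C_{ss'}\Big\}\Big].
\label{eq:der}
\end{equation}
By the hypotheses, $\psi'\le(\theta d\sin t\cos t+\theta^2v\sin t)\,\psi$, and
hence $\log\psi(\pi/2)\le\theta d/2+\theta^2v$. On the other hand, independence
and Jensen's inequality give
\[
\psi(\pi/2)=\E\,\cZ(Y)^\theta\ \E\,\cZ(X)^{-\theta}
\ge\E\,\cZ(Y)^\theta\ e^{-\theta\,\E\log\cZ(X)} .\qedhere
\]
\end{proof}

\subsection{The thermodynamic limit}

Write $K_N(s)=\frac{\beta}{2\sqrt N}\sum_{i,j}J_{ij}s_is_j$, so that
$-\beta\mathcal H_N(s)=K_N(s)+\beta H|s|$ and
\[
\E[K_N(s)K_N(s')]=\frac{\beta^2}{4N}(s\cdot s')^2 .
\]
From now on $w_s=e^{\beta H|s|}$. The configuration $s=0$ and Jensen's
inequality give $0\le A_N\le\log2+\beta|H|+\beta^2/8$, so
$\underline A=\liminf_LA_L$ is finite.

\begin{proof}[Proof of the Theorem]
Fix $N$, $k$ and $0<\theta\le1$, and let $L=nN+r$ with $n\ge1$ and $0\le r<N$.
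Let $S\subset\{0,1\}^L$ consist of the configurations
$s=(s^1,\dots,s^n,0,\dots,0)$ whose $n$ blocks $s^b\in\{0,1\}^N$ have exactly
$k$ ones each. On $S$ take
\[
X_s=K_L(s),\qquad Y_s=\sum_{b=1}^nK_N^{(b)}(s^b),
\]
where the $K_N^{(b)}$ are independent copies of $K_N$, independent of $K_L$.
Then $C_{ss'}\le\beta^2L/4$. Writing $u_b=s^b\cdot s'^{\,b}$, we have
\[
D_{ss'}=\frac{\beta^2}4\Big[\frac1N\sum_bu_b^2-\frac1L\Big(\sum_bu_b\Big)^2\Big]\ge0,
\qquad
D_{ss}=\frac{\beta^2}4\,\frac{nk^2}{NL}\,r\le\frac{\beta^2r}4 .
\]
The first inequality is Cauchy-Schwarz together with $nN\le L$. The second
follows from $nk^2\le NL$. Now $\cZ(X)\le Z_L$, while $\cZ(Y)$ is a product of
$n$ independent copies of $Z_{N,k}$. Thus the Lemma gives \eqref{eq:key}.
Dividing by $L$ and taking the lower limit as $L\to\infty$, we find
\begin{equation}
\frac1{\theta N}\log\E Z_{N,k}^\theta\le\underline A+\frac{\theta\beta^2}4
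\qquad(0\le k\le N).
\label{eq:moment}
\end{equation}
By Jensen's inequality and the subadditivity of $z\mapsto z^\theta$,
\begin{equation}
e^{\theta NA_N}\le\E Z_N^\theta\le\sum_{k=0}^N\E Z_{N,k}^\theta
\le(N+1)\,e^{\theta N(\underline A+\theta\beta^2/4)} .
\label{eq:sum}
\end{equation}
The choice $\theta=\sqrt{\log(N+1)/N}\le1$ gives
$A_N\le\underline A+\varepsilon_N$. Therefore $\limsup_NA_N\le\underline A$, so
the limit exists, and it equals $\sup_N(A_N-\varepsilon_N)$.

It remains to prove the second formula in \eqref{eq:sup}. By Jensen's inequality
the left side of \eqref{eq:moment} is at least $A_{N,k}$, and letting
$\theta\to0$ gives $A_{N,k}\le A$. Conversely, when $L=N$ we have
$\cZ(X)=Z_{N,k}$ and $D=0$, so the Lemma gives \eqref{eq:moment} with $A_{N,k}$
in place of $\underline A$. Then \eqref{eq:sum} yields
$A_N\le\max_kA_{N,k}+\varepsilon_N$, and we let $N\to\infty$.
\end{proof}

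\subsection{The RS bound and the failure of the supremum formula}

Nothing in this part is needed for the Theorem.

\begin{proof}[Proof of the Proposition]
Fix $N$, $k$ and $q\ge0$, and put $M=k/N$. Let $x_0,\dots,x_N$ be independent
standard Gaussian variables, independent of the couplings. On
$S=\{s\in\{0,1\}^N:|s|=k\}$ take
\[
X_s=2\sqrt{cq}\sum_{i=1}^Nx_is_i,\qquad Y_s=K_N(s)+q\sqrt{2cN}\,x_0 .
\]
Then $D_{ss'}=2cN(s\cdot s'/N-q)^2\ge0$, $D_{ss}=2cN(M-q)^2$ and
$\E\log\cZ(Y)=NA_{N,k}$. Applying Jensen's inequality to the left side of
\eqref{eq:lemma} and letting $\theta\to0$, we get
\[
A_{N,k}\le\frac1N\E\log\cZ(X)+c(M-q)^2 .
\]
Multiply each term of $\cZ(X)$ by $e^{2c(M-q)(|s|-NM)}$, which equals one on
$S$, and then extend the sum to all of $\{0,1\}^N$. The sum factorizes, and
\[
A_{N,k}\le\E\log(1+e^{2g})-2cM(M-q)+c(M-q)^2=A^{(RS)}(M,q).
\]
The second formula in \eqref{eq:sup} now gives \eqref{eq:RSbound}.

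Next let $H=0$. Integrating $y-y^3/3\le\tanh y\le y$, valid for $y\ge0$, gives
$y^2/2-y^4/12\le\log\cosh y\le y^2/2$ for all real $y$. Take $q=1/4$ in
\eqref{eq:RS}. For every $M\in[0,1]$,
\[
A^{(RS)}(M,\tfrac14)\le\log2+c\Big(M-M^2-\frac3{16}\Big)+\frac c8
+\frac{c^2}2\Big(M-\frac14\Big)^2\le\log2+\frac{3c}{16}+\frac{9c^2}{32},
\]
so the last expression bounds $A$. For a single spin, instead,
\[
A_1=\E\log(1+e^{\beta x/2})=\log2+\E\log\cosh\frac{\beta x}4
\ge\log2+\frac c4-\frac{c^2}{16}.
\]
Hence $A_1-A\ge c(2-11c)/32$. If $\beta\le1$ then $c\le1/8$, and this is at
least $5c/256=5\beta^2/2048$.
\end{proof}

Finally, suppose that the terms $i=j$ are deleted from \eqref{eq:H}. This
changes $A_N$ by at most $\beta/(2\sqrt N)$, so $A$ is unchanged. Fix $\beta$
and let $z=e^{\beta H}\to0$. Taking $q=0$ in \eqref{eq:RSbound} gives
\[
A\le\max_{0\le M\le1}\big[\log(1+ze^{2cM})-cM^2\big]
=z+\Big(c-\frac12\Big)z^2+O(z^3),
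\]
because a maximizer satisfies $M=ze^{2cM}/(1+ze^{2cM})=z+O(z^2)$. The pressure
of two spins without diagonal terms is
\[
\frac12\,\E\log\big(1+2z+z^2e^{x\sqrt{2c}}\big)
=z+\Big(\frac{e^c}2-1\Big)z^2+O(z^3).
\]
It exceeds $A$ for small $z$ whenever $e^c>1+2c$. This holds at $\beta=4$, where
$c=2$.

\end{document}
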